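# Compressed Fair E³: The Memory Cost of Welfare-Centric Reinforcement Learning with a Fixed Number of Beneficiaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversarial fair MDP learner must eventually stop exploring. It must then keep returning near-optimal policies for whichever start state and welfare function an adversary names. Fair E³ does this by storing a model of the whole MDP. We determine how far that storage can be reduced. Fix the number $g\ge2$ of beneficiaries, and let there be $S$ states, $A\ge 2$ actions and values normalized to $[0,1]$. Put

$$B(A,\varepsilon)=\min\Big\{\varepsilon^{-\frac{g-1}{2}},\;\; A^{\frac{g}{2g-2}}\,\varepsilon^{-\frac{g+2}{4}},\;\; A\,\varepsilon^{-2}\Big\}.$$

Suppose that $\varepsilon$ is small, $S\ge\varepsilon^{-C}$, and the effective horizon is at least $C\ln(1/\varepsilon)$, where $C$ depends only on $g$. We prove that every learner of accuracy $\varepsilon$ then needs $S\cdot B(A,\varepsilon)$ bits, up to logarithmic factors, however long it explores. We also give a learner that attains this bound up to factors polynomial in the horizon and in logarithms. It returns history-dependent policies and, for fixed $g$, takes polynomially many exploration steps. The first term of $B$ is the cost of storing a Pareto front, and the last is the cost of storing a sampled model. From five beneficiaries on, both can be beaten by a polynomial factor.

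**Keywords:** Fairness, Welfare, Vector-Valued MDPs, Space Complexity, Lower Bounds

## 1 Introduction

A system that serves several groups may outlive the standard of fairness under which it was trained. Cousins, Asadi, and Littman [2022] capture this in the *adversarial fair MDP* framework, developed further by Cousins et al. [2024]. At each timestep an adversary names a welfare function $\mathcal W$. The agent either takes an exploration action and observes the result, or returns a policy, after which the adversary may move it anywhere. With probability $1-\delta$, every returned policy must be $\varepsilon$-optimal for $\mathcal W$ from the current state, and exploration must be bounded. Their fair E³ algorithm adapts E³ [Kearns and Singh, 2002] and keeps an empirical model with $S^2A$ entries.

Exploration in this framework is finite, but the adversary's questions never end. The agent's memory must therefore come to hold the answers to all of them. We ask how large that memory has to be. Space is the usual formal line between model-based and model-free learning, and for scalar rewards $O(SA)$ words suffice for PAC-MDP learning [Strehl et al., 2006].

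Earlier work suggests two ways to economize. One is to keep the Pareto front of every state [Barrett and Narayanan, 2008]. Approximating a front takes $O(\varepsilon^{-(g-1)/2})$ vertices [Dudley, 1974; Bronshteyn and Ivanov, 1975]. The other is to keep about $\varepsilon^{-2}$ sampled successors per state-action pair. Given a simulator, this serves all linear welfare functions [Wang, 2026]; Wu et al. [2021] study the online problem. Those two works count samples and do not ask how much must be stored.

The closest tight space bound that we know concerns value queries. Li, Lin, and Woodruff [2023] show that sketching the support function of a zonotope in $\mathbb R^g$ takes $\tilde\Theta(\varepsilon^{-2(g-1)/(g+2)})$ bits. Returning fair policies leads to different exponents. For bounded $A$, the exponents of $1/\varepsilon$ are as follows.

| $g$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
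| Zonotope sketch | 1/2 | 4/5 | 1 | 8/7 | $<2$ |
| Smaller of front and sampled model | 1/2 | 1 | 3/2 | 2 | 2 |
| **Fair learning, per state** | **1/2** | **1** | **3/2** | **7/4** | **2** |

Write $d=g-1$. For every $g\ge5$, the middle term of $B$ is strictly the smallest when

$$\varepsilon^{-\frac{d(d-5)}{2(d-1)}}<A<\varepsilon^{-\frac{d(d-3)}{2(d+1)}}.$$

Throughout, rewards lie in $[0,1]^g$, the effective horizon is $H=1/(1-\gamma)$, and values are $V^\pi(s)=(1-\gamma)\mathbb E\sum_t\gamma^t\mathbf r_t$. Welfare functions are nondecreasing and 1-Lipschitz in the sup norm, which we write $|\cdot|$. Constants $c$ and $C$, and those hidden by $O(\cdot)$, depend only on $g$.

**Contributions**

1. We prove a lower bound of $\tilde\Omega(S\cdot B(A,\varepsilon))$ bits under the conditions in the abstract (Theorem 1). It holds with known rewards, for every class of output policies, and for egalitarian welfare with head starts.
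2. We give a learner with history-dependent outputs whose memory matches the bound up to $\mathrm{poly}(H,\log)$ factors (Theorem 2). It needs no simulator or resets.
3. Together these determine the memory complexity up to logarithmic factors, for fixed $g$, $S\ge\varepsilon^{-C}$ and $C\ln(1/\varepsilon)\le H\le\mathrm{polylog}(1/\varepsilon)$.

## 2 Illuminating Examples

The lower bound is built from two devices. Both can be seen with two beneficiaries.

**Example 1** (Dial). *An unrewarded first step leads with probability $1/2$ to a bandit whose arms pay $\langle1,0\rangle$ and $\langle0,1\rangle$. With probabilities $p/2$ and $(1-p)/2$, it leads instead to absorbing states paying $\langle1,0\rangle$ and $\langle0,1\rangle$.*

Every linear welfare function has an optimal policy that ignores $p$. Now let $x$ be the discounted frequency of the first arm. The egalitarian welfare is $\frac\gamma2(1-|p+x-1|)$, so every $\varepsilon$-optimal policy reveals $p$ to within $2\varepsilon/\gamma$. The agent is never asked for a value, but it has to remember one.

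**Example 2** (Twin hinges). *One state offers a choice between $\langle1,0\rangle$ and $\langle0,1\rangle$. Its twin offers $\langle1,0\rangle$ and $\langle0,1-\sigma\rangle$.*

Under weights $\langle w,1-w\rangle$, the best scores of the twins differ by at most $\sigma$. Yet they make opposite choices when $\frac{1-\sigma}{2-\sigma}<w<\frac12$. Moving probability $\zeta$ from one twin to the other thus changes the optimal score by at most $\sigma\zeta$. On this narrow range of weights, it changes the value vector by $\zeta$. A dial forces the agent to report that change.

## 3 The Memory Lower Bound

**Definition 1.** *An agent uses $M$ bits if everything it carries from one timestep to the next, including any clock, takes at most $2^M$ values. Its program may depend on $S,A,g,\gamma,\varepsilon,\delta$. Within a timestep it may toss fresh coins and compute without limit. Returned policies are not charged to its memory and cannot be read back.*

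**Theorem 1.** *Fix $g\ge2$. Let $A\ge2$, $\varepsilon\le c$, $H\ge C\ln(1/\varepsilon)$ and $S\ge\varepsilon^{-C}$. Suppose that an agent uses $M$ bits. Suppose also that, for every MDP and adversary, with positive probability all but finitely many of its outputs are $\varepsilon$-optimal policies. Then*

$$M\ \ge\ S\cdot B(A,\varepsilon)\,/\ln^C(1/\varepsilon).$$

*This holds even if the rewards are known and every welfare function has the form $\min_i(v_i+o_i)$ for a vector $o$ of head starts.*

In this section $\ell=\ln(1/\varepsilon)$ is large and $Q=(\ell\varepsilon)^{-1/2}$.

**Lemma 1.** *There are positive integers $k,L,b$ such that*

$$k^d\le A,\qquad kLb\le Q,\qquad L^{d+1}b^{d-1}\le Q^4,\qquad k^dL^db^{d-1}\ge c\,B(A,\ell\varepsilon).$$

*Proof.* It suffices to find reals that are at least 1 and round them down. If $A^{1/d}Q^{4/(d+1)}\ge Q$, take $b=1$, $L=\min\{Q,Q^{4/(d+1)}\}$ and $k=Q/L$. The last product is then $Q^d$.

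Otherwise $d>3$. Take $k=A^{1/d}$ and put $L_*=Q^2(k/Q)^{(d-1)/2}$, so that $kL_*\le Q$. If $L_*\ge1$, take $L=L_*$ and $b=Q/(kL)$. The product is $A^{(d+1)/(2d)}Q^{(d+3)/2}$. If $L_*<1$, take $L=1$ and $b=Q^{4/(d-1)}$. The product is $AQ^4$.

The first three constraints hold in each case, and the three products are the three terms of $B(A,\ell\varepsilon)$. ∎

Fix these integers and set

$$\beta=\frac1b,\qquad \rho=\frac1{kL},\qquad n=L^db^{d-1},\qquad P=k^dn,\qquad N=\lceil\ell^{3/2}Q^4/L\rceil .$$

Then $P,N\le\varepsilon^{-O(1)}$, and

$$\varepsilon\le\beta^2\rho^2/\ell,\qquad N\ge\ell^{3/2}\max\{n,\ \rho^{-2},\ L^{-2}\rho^{-4}\},\qquad \varepsilon^2NL\le2/\sqrt\ell. \tag{1}$$

We will force each of at least $S/2$ states to cost $P$ bits.

### 3.1 The construction

An *outcome* is a pair $(y,z)\in\mathbb R^d\times\mathbb R$. Its *score* at a *price* $u\in\mathbb R^d$ is $z+u\cdot y$. We write $y=(y',y_d)$ with $y'\in\mathbb R^{d-1}$, and likewise for prices.

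**Blocks.** A block is an index $\iota\in\{0,\dots,b-1\}^{d-1}$; there is one block if $d=1$. Put $\xi=\Lambda\beta\iota$ for a constant $\Lambda$. A *local outcome* $(\bar y,\bar z)$ and a *local price* $p$ in block $\iota$ stand for

$$y=(\xi+\beta\bar y',\ \bar y_d),\qquad z=\beta^2\bar z-\beta\,\xi\cdot\bar y'-\tfrac12\|\xi\|_2^2,\qquad u=(\xi+\beta p',\ \beta^2p_d).$$

Take an outcome in block $\iota$ and a price in block $\iota_0$. Expanding shows that the score is a term depending only on the price, plus

$$\beta^2\Big[\bar z+p\cdot\bar y+\Lambda(\iota-\iota_0)\cdot(p'-\bar y')-\tfrac12\Lambda^2\|\iota-\iota_0\|_2^2\Big].$$

All local coordinates below are bounded by $3d$. We can therefore fix $\Lambda$ so that every outcome outside the price's block scores at least $\beta^2$ less than every outcome inside it. Inside it, score differences are $\beta^2$ times the differences in the *local score* $\bar z+p\cdot\bar y$.

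**Queries.** A query is a triple $(a,\iota,j)$, where $a\in\{0,\dots,k-1\}^d$, $\iota$ is a block, and $j\in\{0,\dots,L-1\}^d$. There are $P$ queries. The price of a query is the local price $p_{a,j}=\rho(kj+a)$ in block $\iota$.

**Dials.** For each $a$, the set $D_a$ contains, in every block and for every $j$, the local outcomes

$$\big(p_{a,j}+t,\ -\tfrac12\|p_{a,j}\|_2^2-p_{a,j}\cdot t\big),\qquad t\in\{\pm\rho/(4d)\}^d .$$

Their local score at $p$ is $\frac12\|p\|_2^2-\frac12\|p-p_{a,j}\|_2^2+(p-p_{a,j})\cdot t$. Distinct points $p_{a,j}$ are at least $\rho$ apart, and $\|t\|_2\le\rho/4$. So at query $(a,\iota,j)$, the $2^d$ outcomes with that index tie. Every other outcome of every dial is worse by at least $\beta^2\rho^2/4$.

**Hinges.** Independently for each $i\le N$ and each block, draw $\alpha\in[0,1]^{d-1}$, $m\in[-2dL,2dL]$ and $\chi\in\{\pm1\}$ uniformly. In that block, the set $J_i^\pm$ contains two local outcomes:

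$$\text{off}=(0,0),\qquad \text{on}=\big((-\alpha,1),\ -(m\mp\chi/8)/L\big).$$

In every block, $y_d$ is 0 when off and 1 when on.

Consider a query with local price $p$, and use the parameters of its block. The *margin* of $J_i^\pm$ is $|p_d-\alpha\cdot p'-(m\mp\chi/8)/L|$, which is almost surely positive. Let $\bar\theta_i^\pm\in\{0,1\}$ indicate that the best outcome of $J_i^\pm$ is on. Then

$$\bar\theta_i^+-\bar\theta_i^-=\chi\cdot\mathbb 1\big[\,|L(p_d-\alpha\cdot p')-m|<1/8\,\big]. \tag{2}$$

The best scores of $J_i^+$ and $J_i^-$ differ by at most $\beta^2/(4L)$.

Let $Z$ be the matrix with a row for each query $(a,\iota,j)$ and a column for each pair $(\tilde a,i)$. Its entry is (2) if $\tilde a=a$, and zero otherwise.

**Lemma 2.** *The hinges can be fixed, with all margins positive, so that:*

1. *$ZZ^\top\succeq c(N/L)I$;*
2. *$Z$ has $O(PN/L)$ nonzero entries;*
3. *$O(PN\rho/\sqrt\ell)$ query-hinge pairs have margin at most $\rho/\sqrt\ell$.*

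*Proof.* Since $m$ is uniform, the counts in parts 2 and 3 have expectations of the stated orders. By Markov's inequality, both parts hold with probability at least $1/2$.

For part 1 we use the Fourier method of discrepancy theory [Beck and Chen, 1987]. Fix $a$, and let $\mathbf z\in\mathbb R^n$ be a column of the corresponding diagonal block of $Z$. The signs $\chi$ make entries from different blocks $\iota$ uncorrelated.

Within one block, take real coefficients $\phi_j$ and put $\hat\phi(\omega)=\sum_j\phi_je^{-\mathrm i\omega\cdot j}$. Note that $Lp_{a,j}=j+a/k$. As a function of $m$, the sum $\sum_j\phi_j\mathbf z_j$ is supported in $[-2dL,2dL]$. Plancherel's theorem in $m$ gives

$$\mathbb E\Big(\sum_j\phi_j\mathbf z_j\Big)^2=\frac1{8\pi dL}\int_{[0,1]^{d-1}}\int_{\mathbb R}\frac{4\sin^2(\tau/8)}{\tau^2}\,|\hat\phi(-\tau\alpha,\tau)|^2\,d\tau\,d\alpha .$$

Restrict to $\tau\in[2\pi,4\pi]$. There the first factor of the integrand is bounded below. The point $(-\tau\alpha,\tau)$ covers a full period cell of $\hat\phi$, with bounded Jacobian. By Parseval's identity, the right side is at least $(c/L)\|\phi\|_2^2$. Hence $\mathbb E\,\mathbf z\mathbf z^\top\succeq(c/L)I$.

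For each $(\iota,j')$, at most one $j_d$ gives a nonzero entry, so $\|\mathbf z\|_2^2\le n/L$.

We apply the matrix Chernoff bound [Tropp, 2012]. Take independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose expected sum is $\succeq\mu I$. Their sum is then $\succeq\frac\mu2I$, except with probability $ne^{-\mu/(8R)}$. Here $\mu/R\ge cN/n\ge c\ell^{3/2}$. A union bound over $a$ leaves a failure probability of $o(1)$. ∎

**The MDP.** Realize each dial and each hinge as a deterministic binary tree of common depth $D=O(\ell)$. Its leaves carry the outcomes of the set, repeated if necessary. The first action moves left and all others move right. A leaf with outcome $(y,z)$ is absorbing and pays

$$\Phi(y,z)=(\tfrac12+\kappa z)\mathbf 1+\kappa\Gamma\,\big(y_1,\dots,y_d,\ -\textstyle\sum_iy_i\big).$$

All other rewards are zero. Here $\Gamma=d(dU+1)$, where $U=\Lambda+1$ bounds $|u|$ at every query. The constant $\kappa>0$ is small enough to keep rewards in $[0,1]^g$.

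The trees use at most $S/2$ states. The remaining $S_0\ge S/2$ states are *start states*. Label $k^d$ actions by the vectors $a$, and let any other actions copy the first. At a start state, action $a$ leads

- to the root of $D_a$ with probability $1/2$;
- to the root of $J_i^\pm$ with probability $(1\pm\zeta_{a,i})/(4N)$.

Each start state has its own vector $\zeta\in[-\frac12,\frac12]^{k^dN}$. These vectors are the only unknowns. From a start state, a policy with mean outcome $(y,z)$ has value $\gamma^{D+1}\Phi(y,z)$. Our assumption on $H$ gives $\gamma^{D+1}\ge1/2$.

**Welfare functions.** For a query $(a,\iota,j)$, consider the following policy. It takes action $a$, mixes the best dial outcomes uniformly, and takes the best outcome of each hinge. Let $y^*$ be its mean $y$ when $\zeta=0$. The query's welfare function is

$$\mathcal W(v)=\min_i\big(v_i-\gamma^{D+1}\Phi_i(y^*,0)\big),$$

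which does not depend on $\zeta$.

If $g$ numbers sum to zero, the least is at most $-1/d$ times their largest absolute value. So a policy with mean outcome $(y,z)$ satisfies

$$\frac{\mathcal W}{\kappa\gamma^{D+1}}\ \le\ z-\frac\Gamma d|y-y^*|\ \le\ z+u\cdot(y-y^*)-|y-y^*|, \tag{3}$$

with equality throughout when $y=y^*$.

### 3.2 Few MDPs share their answers

Call $\zeta$ *typical* if the following hold at every query $(a,\iota,j)$.

- **(T1)** The best expected score after any action $\tilde a\ne a$ is at least $\beta^2\rho^2/16$ below the best after $a$.
- **(T2)** Some score-maximizing policy has mean $y=y^*$.

**Lemma 3.** *A uniformly random $\zeta$ is typical with probability at least $1/2$.*

*Proof.* When $\zeta=0$, the hinges contribute equally to all actions, and the dials give $a$ a lead of $\beta^2\rho^2/8$. In general, the best score after $\tilde a$ is shifted by $\frac1{4N}\sum_i\zeta_{\tilde a,i}f_i$, for fixed numbers $|f_i|\le\beta^2/(4L)$. By Hoeffding's inequality, the shift exceeds $\beta^2\rho^2/32$ in magnitude with probability at most $2e^{-cNL^2\rho^4}$. If no shift does, (T1) holds.

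Under action $a$ and the best hinge outcomes, $\zeta$ shifts the mean of $\bar y$ by $\frac1{4N}\sum_i\zeta_{a,i}\mathbf f_i$, for fixed vectors $|\mathbf f_i|\le1$. Remixing the best dial outcomes cancels any shift of size at most $\rho/(8d)$, at no cost in score. A larger shift has probability at most $2de^{-cN\rho^2}$. If there is none and (T1) holds, then (T2) holds.

By (1), both exponents are at least $c\ell^{3/2}$. There are only $e^{O(\ell)}$ events, so a union bound finishes the proof. ∎

**Lemma 4.** *Fix a start state and one policy for each query. For a uniformly random typical $\zeta$, all $P$ policies are $\varepsilon$-optimal with probability at most $2^{-P}$.*

*Proof.* Say that a typical $\zeta$ *fits* if it makes all $P$ policies $\varepsilon$-optimal. We may assume that some $\zeta$ fits.

Consider the policy for query $(a,\iota,j)$. Let $q_{\tilde a}$ be its probability of taking action $\tilde a$, counting copies. Let $\theta^\pm_{\tilde a,i}$ be its probability of choosing an on outcome, given that it took $\tilde a$ and entered $J_i^\pm$. These numbers do not depend on $\zeta$, even if the policy is randomized and history dependent.

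Let $X$ be the matrix whose row for this query has entries $q_{\tilde a}(\theta^+_{\tilde a,i}-\theta^-_{\tilde a,i})$. Over the $P$ queries, the means of $y_d$ form the vector $X\zeta/(4N)$ plus a constant vector.

*Step 1: $X$ is close to $Z$.* Take a $\zeta$ that fits. By (3) and (T2), each policy satisfies

$$(\text{its loss in expected score})+|y-y^*|=O(\varepsilon). \tag{4}$$

The loss is a sum of nonnegative terms, from the choice of action and from the choices within the trees. By (T1) and (1), $1-q_a=O(1/\ell)$.

Every action enters each hinge with probability at least $1/(8N)$. At a hinge whose margin exceeds $\rho/\sqrt\ell$, an outcome with the wrong $y_d$ loses at least $\beta^2\rho/\sqrt\ell$, whichever block it lies in. By (4) and (1), the sum of $q_{\tilde a}|\theta^\pm_{\tilde a,i}-\bar\theta_i^\pm|$ over all actions and all such hinges is $O(N\rho/\sqrt\ell)$. Every other hinge contributes at most 1 to the corresponding sum.

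The $\ell_1$ distance between corresponding rows of $X$ and $Z$ is at most

$$2(1-q_a)\sum_i|\bar\theta_i^+-\bar\theta_i^-|+\sum_{\tilde a,i,\pm}q_{\tilde a}\,|\theta^\pm_{\tilde a,i}-\bar\theta_i^\pm| .$$

Sum this over the rows, using parts 2 and 3 of Lemma 2 and $\rho\le1/L$. The entries of $X-Z$ are bounded by 2, so

$$\|X-Z\|_F^2=O\big(PN/(L\sqrt\ell)\big).$$

*Step 2: $X$ has many large singular values.* By Lemma 2, all $P$ singular values of $Z$ are at least $\lambda=\sqrt{cN/L}$. By Step 1, at most $O(P/\sqrt\ell)\le P/2$ singular values of $X-Z$ exceed $\lambda/2$. By Weyl's inequality, $X$ has at least $r=\lceil P/2\rceil$ singular values that are at least $\lambda/2$.

*Step 3: few vectors fit.* By (4), any two vectors $\zeta,\tilde\zeta$ that fit satisfy $\|X(\zeta-\tilde\zeta)\|_2=O(\varepsilon N\sqrt P)$. Project onto the top $r$ right singular vectors of $X$. By (1), the vectors that fit land in a ball of radius

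$$O(\varepsilon\sqrt{NLP})=O(\ell^{-1/4}\sqrt r).$$

This ball has volume at most $(C\ell^{-1/4})^r$.

Every section of the unit cube by an affine subspace of codimension $r$ has volume at most $2^{r/2}$. Ball [1989] proves this for central sections, which are the largest by Brunn's theorem. So, for small $\varepsilon$, the vectors that fit have volume at most $2^{-4r}\le2^{-2P}$. Conditioning on typicality at most doubles this. ∎

*Proof of Theorem 1.* Draw a typical $\zeta$ uniformly and independently for each start state. The adversary cycles through all pairs of a start state and a query. It moves to the next pair whenever the agent returns a policy.

From any memory state, run the agent for one cycle, stopping if it explores. It observes no transition during this run, so the law of its answers does not depend on the MDP. Call the memory state *perfect* for an MDP if, almost surely, the agent does not explore and all its answers are $\varepsilon$-optimal. By Lemma 4 and Fubini's theorem, a given memory state is perfect for our random MDP with probability at most $2^{-S_0P}$.

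Suppose that an MDP has no perfect memory state. There are finitely many memory states, so every cycle contains an exploration step or a bad policy with conditional probability bounded away from zero. A cycle that never ends contains infinitely many exploration steps. Hence, almost surely, infinitely many outputs are not $\varepsilon$-optimal policies. This contradicts the hypothesis.

Every MDP in the family therefore has a perfect memory state, and $2^M2^{-S_0P}\ge1$. Lemma 1 and the bound $B(A,\ell\varepsilon)\ge B(A,\varepsilon)/\ell^{O(1)}$ finish the proof. ∎

## 4 The Compressed Fair E³ Algorithm

**Theorem 2.** *Fix $g\ge2$, let $\varepsilon,\delta\in(0,1/2)$, and write $F=\big(H\ln\frac{SA}{\varepsilon\delta}\big)^{C}$. Algorithm 1 is deterministic and uses $O(S\cdot B(A,\varepsilon)\cdot F)$ bits. For every MDP and adversary, with probability at least $1-\delta$, it returns only $\varepsilon$-optimal policies and explores for $O(S^2A\,\varepsilon^{-(g+2)}F)$ steps. The returned policies are randomized and history dependent.*

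The algorithm stores a few accurately estimated points of each Pareto front, called *anchors*, together with a small sample of successor states. It recovers other points by using the sample to estimate their differences from an anchor. This is the variance reduction device of Sidford et al. [2018], applied across welfare weights. The main task is to show that few anchors make all the relevant variances small.

### 4.1 Covering the weights

Let $\Delta$ be the probability simplex in $\mathbb R^g$. For a compact convex set $K\subseteq[0,1]^g$ with support function $h_K$, put

$$\mathrm{cap}(w,t)=\{x\in K:\ w\cdot x\ge h_K(w)-t\}.$$

**Definition 2.** *Fix $\eta,\sigma\in(0,1]$. A subset of $\Delta$ is* flat *if $\mathrm{cap}(\tilde w,2\eta)\subseteq\mathrm{cap}(w,8\eta)$ for all $w,\tilde w$ in it. It is* thin *if, for all $w,\tilde w$ in it, $\mathrm{cap}(\tilde w,2\eta)$ lies in some $\mathrm{cap}(w,t)$ of diameter at most $8\sigma$.*

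**Lemma 5.** *The simplex can be covered by $O(\eta^{-d/2})$ flat sets. For every $\tau\in[\eta,1]$, it can also be covered by $O(\sqrt\tau\,\eta^{-d/2}/\sigma)$ flat sets together with $O(\tau^{-(d-1)/2}\ln(2/\tau)/\sigma)$ thin sets.*

The first statement is a form of the bound of Dudley and of Bronshteyn and Ivanov. In the proof, the idea of pairing Macbeath regions with polar volumes follows Arya, da Fonseca, and Mount [2012].

*Proof.* Replace $K$ by $K+[-1,0]^g$. This preserves $h_K$ on $\Delta$, and sets that are flat or thin for the new body are so for the old one. For $\theta\in\mathbb R^g$, define

$$\mathrm{gap}_\theta(x)=h_K(\theta)-\theta\cdot x,\qquad C_\theta=\mathrm{cap}(\theta,1),\qquad \|v\|_\theta=\max_{x,y\in C_\theta}v\cdot(x-y).$$

Let $\mathcal N(\theta,r)$ be the ball of radius $r$ about $\theta$ in the norm $\|\cdot\|_\theta$.

Let $x^*$ maximize $\theta\cdot x$ over $K$. For $\lambda\ge1$, convexity gives $\mathrm{cap}(\theta,\lambda)\subseteq x^*+\lambda(C_\theta-x^*)$. So deepening a cap by a factor $\lambda$ multiplies its widths by at most $\lambda$.

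If $\theta\in R\Delta$ with $R\ge1$, then $C_\theta$ contains a cube of side $1/R$. Hence $\|v\|_\theta\ge\|v\|_1/R$ and $\mathcal N(\theta,\frac12)\subseteq[-2R,2R]^g$.

*Step 1: nearby directions have comparable caps.* Let $\tilde\theta\in\mathcal N(\theta,\frac12)$. For every $x\in K$,

$$|\tilde\theta\cdot(x^*-x)-\mathrm{gap}_\theta(x)|\le\tfrac12\max\{1,\mathrm{gap}_\theta(x)\}.$$

It follows that $0\le\mathrm{gap}_{\tilde\theta}(x^*)\le\frac12$, and then that, for $\lambda\ge1$,

$$\mathrm{cap}(\theta,\lambda)\subseteq\mathrm{cap}(\tilde\theta,2\lambda),\qquad \mathrm{cap}(\tilde\theta,\lambda)\subseteq\mathrm{cap}(\theta,2\lambda). \tag{5}$$

The norms at $\theta$ and $\tilde\theta$ therefore agree within a factor of 2. So do the diameters of $C_\theta$ and $C_{\tilde\theta}$.

*Step 2: a covering bound.* Let $\Theta\subseteq R\Delta$ with $R\ge1$. Suppose that the balls $\mathcal N(\theta,\frac12)$, $\theta\in\Theta$, all lie in a set of volume $\nu$. We claim that $O(\sqrt{\nu/R})$ of them cover $\Theta$.

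Take points $\theta_1,\dots,\theta_J\in\Theta$ whose balls of radius $\frac1{10}$ are disjoint. John's theorem gives points $c_j$ and centered ellipsoids $E_j$ with $c_j+E_j\subseteq C_{\theta_j}\subseteq c_j+gE_j$. The $j$th ball contains $\theta_j+E_j^\circ/(20g)$, where $E_j^\circ$ is the polar body. Hence $\sum_j\mathrm{vol}\,E_j^\circ=O(\nu)$.

Next we show that the sets $c_j+E_j/2$ have bounded overlap. Fix $x$ and put $\mathcal M=(K-x)\cap(x-K)$. If $x\in c_j+E_j/2$, then $E_j\subseteq2\mathcal M$. Also $\theta_j\in\mathcal M^\circ$, because $\mathrm{gap}_{\theta_j}(x)\le1$. For these $j$, the sets $\theta_j+\mathcal M^\circ/(40g)$ are disjoint subsets of $2\mathcal M^\circ$. So there are at most $(80g)^g$ such $j$.

Every $x\in C_{\theta_j}$ satisfies $x+\frac2R\mathbf 1\notin K$. The points of $K$ with this property have volume $O(1/R)$, so $\sum_j\mathrm{vol}\,E_j=O(1/R)$. The product $\mathrm{vol}\,E_j\cdot\mathrm{vol}\,E_j^\circ$ is a constant. The Cauchy–Schwarz inequality now gives $J=O(\sqrt{\nu/R})$.

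Finally, take the family to be maximal. For any $\theta\in\Theta$, the ball $\mathcal N(\theta,\frac1{10})$ meets some $\mathcal N(\theta_j,\frac1{10})$. By Step 1, the norms at $\theta$ and $\theta_j$ agree within a factor of 4. Hence $\theta\in\mathcal N(\theta_j,\frac12)$.

*Step 3: wide caps are rare.* Let

$$\Omega(R,\sigma)=\{\theta\in[-2R,2R]^g:\ \mathrm{diam}\,C_\theta\ge\sigma\}.$$

We claim that its volume is $O(R^{d}/\sigma^2)$. Restrict $h_K$ to a line parallel to the $i$th axis. This gives a convex function $\varphi$ with slopes in $[-1,1]$. Put $\lambda=3/\sigma$. If the cap at the point with parameter $t$ contains $x,y$ with $x_i-y_i\ge\sigma$, then

$$\varphi(t+\lambda)+\varphi(t-\lambda)-2\varphi(t)\ \ge\ \lambda(x_i-y_i)-2\ \ge\ 1 .$$

The left side is always nonnegative, and its integral over $t$ is at most $2\lambda^2$. Such $t$ therefore have measure at most $18/\sigma^2$. Integrating over the other $d$ coordinates and summing over $i$ proves the claim.

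*Step 4: the covers.* Apply Step 2 with $R=1/\eta$ and $\Theta=\Delta/\eta$. This gives $O(\eta^{-d/2})$ balls. By two applications of (5), the weights $w$ with $w/\eta$ in any one ball form a flat set. This proves the first statement.

For the second, let $U=\{w\in\Delta:\mathrm{diam}\,\mathrm{cap}(w,\tau)>\sigma\}$. We have $\|\cdot\|_{w/\tau}\le\frac\tau\eta\|\cdot\|_{w/\eta}$. So for $w\in U$,

$$\mathcal N(w/\eta,\tfrac12)\subseteq\tfrac\tau\eta\,\mathcal N(w/\tau,\tfrac12)\subseteq\tfrac\tau\eta\,\Omega(1/\tau,\sigma/2).$$

The last set has volume $O(\tau\eta^{-g}/\sigma^2)$. Step 2 then covers $U$ by $O(\sqrt\tau\,\eta^{-d/2}/\sigma)$ flat sets.

For $w\notin U$, let $t$ be the largest of $\tau,2\tau,4\tau,\dots$ such that $t\le1$ and $\mathrm{diam}\,\mathrm{cap}(w,t)\le\sigma$. Since $\mathrm{diam}\,\mathrm{cap}(w,1)\ge1$, we have $\mathrm{diam}\,\mathrm{cap}(w,2t)\ge\sigma$. Hence $\mathrm{diam}\,\mathrm{cap}(w,t)\ge\sigma/2$ and $\mathcal N(w/t,\frac12)\subseteq\Omega(1/t,\sigma/4)$.

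Steps 2 and 3 cover the weights having a given $t$ by $O(t^{-(d-1)/2}/\sigma)$ sets. Within each set, (5) gives $\mathrm{cap}(\tilde w,2\eta)\subseteq\mathrm{cap}(\tilde w,2t)\subseteq\mathrm{cap}(w,8t)$. The last cap has diameter at most $8\sigma$, so the set is thin. Summing over $t$ finishes the proof. ∎

### 4.2 Menus and exploration

Set $T=\lceil H\ln(4/\varepsilon)\rceil$ and $\eta=\varepsilon/(240T)$. In this section, $\ell=\ln(SAT/(\eta\delta))$ and $n=\lceil C\ell/\eta^2\rceil$. Let $\mathcal G\subseteq\Delta$ be an $\eta$-net in $\|\cdot\|_1$ of size $O(\eta^{-d})$.

The number $m$ of stored successors per action depends on which term of $B(A,\eta)$ is smallest.

- **First term.** Take $m=0$.
- **Middle term.** Take $\tau=\eta A^{2/d}$, $\sigma=\eta\tau^{-(d-1)/4}$ and $m=\lceil C\sigma\ell/\eta^2\rceil$. The middle term equals $A\sigma/\eta^2$. Comparing it with the other two terms shows that $\tau\le1$ and $\eta\le\sigma\le1$.
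- **Last term.** Take $\sigma=1$ and $m=n$.

A *node* is a pair $(s,h)$, where $h\in\{0,\dots,T\}$ counts remaining steps. Each node has a *menu* and a *deficit* $e(s,h)$. A menu is a list of items $(a,w,v)$, each made of an action, a weight in $\mathcal G$, and a promised value in $[0,1]^g$. Working with promised values is in the spirit of Abreu et al. [1990].

Initially each menu has one item, which promises $0$. Initially $e(s,h)=1$ for $h\ge1$, and $e(s,0)=0$. Nodes with $h=0$ never change.

Time is divided into *epochs*, within which menus and deficits stay fixed. Consider a node $(s,h)$ with $h\ge1$. Let $x(s',w)$ be the promise of the first item at $(s',h-1)$ that maximizes $w\cdot v$. With expectations over the result $(\mathbf r,s')$ of action $a$ at $s$, put

$$G_a(w)=\mathbb E[(1-\gamma)\mathbf r+\gamma x(s',w)],\qquad Y_{w,\tilde w}(s')=\gamma\big(x(s',w)-x(s',\tilde w)\big).$$

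A menu is stored as a list of anchors, $m$ successors for each action, and the number of the epoch in which it was built. An anchor $(a,\tilde w,v)$ is itself an item. If $m>0$, it also generates the item

$$\big(a,\ w,\ v+\hat{\mathbb E}\,Y_{w,\tilde w}\big)\qquad\text{for every }w\in\mathcal G\text{ with }\ \hat{\mathbb E}\,|Y_{w,\tilde w}|\le16g\sigma .$$

Here $\hat{\mathbb E}$ averages over the stored successors of $a$, and promises are clipped to $[0,1]^g$. Replaced menus are kept, so that every menu can be decoded against those of its own epoch.

To *execute* an item $(a,w,v)$, take action $a$. At the next state $s'$, execute the item that defined $x(s',w)$ in the epoch when the menu was built. An initial item is executed by acting arbitrarily forever.

**Algorithm 1** Compressed Fair E³

> **Builder at $(s,h)$, for $h\ge1$.** At the start of each epoch, every such node becomes *unsettled* and its builder restarts. A builder receives one sample at a time. In steps 2 and 3, samples are rounded to multiples of $\eta/2$.
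>
> 1. For each action, draw and store $m$ successors.
> 2. For each $w\in\mathcal G$ in turn, estimate each $G_a(w)$ from $n$ fresh samples. Keep only the action $a$ whose estimate $v$ maximizes $w\cdot v$. If no item generated so far promises a $\tilde v$ with $w\cdot\tilde v\ge w\cdot v-10\eta$, store the anchor $(a,w,v)$.
> 3. For each action, estimate $\mathbb E\,e(s',h-1)$ from $n$ fresh samples. Keep the largest estimate $\hat e$ and its action $a^*$. Put $e'=\hat e+14\eta$.
> 4. If $e'<(1-\frac1{2T})\,e(s,h)$, install the new menu, set $e(s,h)=e'$, and begin a new epoch. Otherwise discard the new menu and mark the node *settled*, with escape action $a^*$.
>
> **Agent at state $s$, given $\mathcal W$.**
>
> 1. If no attempt is in progress and $e(s,T)\le\varepsilon/4$, return the lottery over items at $(s,T)$ whose mean promise maximizes $\mathcal W$. This ends the timestep.
> 2. If no attempt is in progress, begin one with $h=T$.
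> 3. If $(s,h)$ is unsettled, take the action that its builder requests, give it the result, and end the attempt. Call this a *hit*.
> 4. Otherwise take the escape action of $(s,h)$ and decrease $h$ by one. End the attempt if $h=0$.

Call a builder *accurate* if the following three statements hold.

- Every estimate in steps 2 and 3 is within $\eta$ of its target.
- If $m>0$, every $(a,w,\tilde w)$ with $\mathbb E|Y_{w,\tilde w}|\le8g\sigma$ passes the test $\hat{\mathbb E}|Y_{w,\tilde w}|\le16g\sigma$.
- If $m>0$, every triple that passes has $|\hat{\mathbb E}Y_{w,\tilde w}-\mathbb EY_{w,\tilde w}|\le\eta$.

The quantities being estimated are fixed when the epoch begins, and each requested sample is fresh. The first statement thus follows from Hoeffding's inequality.

Since $m\sigma\ge C\ell$, Chernoff bounds give the second. They also show that no triple with $\mathbb E|Y_{w,\tilde w}|>32g\sigma$ passes. For all other triples, each coordinate of $Y_{w,\tilde w}$ has variance at most $32g\sigma$. Bernstein's inequality then gives the third.

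An installed deficit is at least $14\eta$, so each node installs at most $2T\ln(1/\eta)$ menus. There are therefore $O(ST^2\ell)$ epochs. By a union bound, all builders are accurate with probability at least $1-\delta/2$.

**Lemma 6.** *An accurate builder stores $O(\ell B(A,\eta))$ anchors and successors. Each of its items satisfies $|v-G_a(w)|\le2\eta$. For every $w\in\Delta$, its finished menu has a promise $v$ with*

$$w\cdot v\ \ge\ \max_aw\cdot G_a(w)-13\eta .$$

*Proof.* Let $K$ be the convex hull of the vectors $\mathbb E[(1-\gamma)\mathbf r+\gamma y(s')]$, over all actions and all choices of one promise $y(s')$ from each successor's menu. Then $h_K(w)=\max_aw\cdot G_a(w)$.

The bound on items follows from accuracy and the identity $G_a(w)-G_a(\tilde w)=\mathbb EY_{w,\tilde w}$. Step 2 of the builder ensures a promise of score at least $h_K(w)-11\eta$ for each $w\in\mathcal G$. Passing from the net to $\Delta$ costs $2\eta$.

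It remains to count anchors. The action $a$ kept at $w$ satisfies $G_a(w)\in\mathrm{cap}(w,2\eta)$, and its estimate has score at most $h_K(w)+\eta$.

*A flat set holds at most one anchor.* An earlier anchor in the same flat set promises a score of at least $h_K(w)-9\eta$ at $w$. So no anchor is added at $w$.

*A thin set holds at most one anchor per action.* Suppose that action $a$ is kept at $w$, and that an earlier anchor has the same action and a weight $\tilde w$ in the same thin set. Then $G_a(\tilde w)$ lies in some $\mathrm{cap}(w,t)$ of diameter at most $8\sigma$.

Replace $x(s',\tilde w)$ by $x(s',w)$ at any subset of the successors. This cannot lower the score at $w$, so the resulting point of $K$ stays in that cap. Choose the subset once to maximize coordinate $i$ and once to minimize it. The two points differ in that coordinate by $\mathbb E|(Y_{w,\tilde w})_i|$, which is therefore at most $8\sigma$.

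Hence $\mathbb E|Y_{w,\tilde w}|\le8g\sigma$, and the earlier anchor generates an item for $(a,w)$. Its promise is within $3\eta$ of the new estimate, so no anchor is added.

Now consider the three cases. In the first, Lemma 5 gives $O(\eta^{-d/2})$ anchors. In the middle case,

$$\frac{\sqrt\tau\,\eta^{-d/2}}\sigma=\frac{A\,\tau^{-(d-1)/2}}\sigma=\frac{A\sigma}{\eta^2}=B(A,\eta),$$

so Lemma 5 gives $O(\ell B(A,\eta))$ anchors. In the last case every triple passes the test, so there is at most one anchor per action. In all three cases $Am=O(\ell B(A,\eta))$. ∎

We let a builder stop storing anchors once it reaches this bound. This has no effect on accurate builders.

*Proof of Theorem 2.* **Memory.** Each of the $O(ST)$ nodes keeps $O(T\ell)$ menus and one running builder. Each of these takes $O(\ell B(A,\eta))$ numbers of $O(\ell)$ bits. Finally, $B(A,\eta)\le(240T)^{O(1)}B(A,\varepsilon)$.

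**Correctness.** Assume that all builders are accurate. By Lemma 6 and induction on $h$, executing an item at $(s,h)$ with promise $v$ gives a value of at least $v-2\eta h\mathbf 1$.

Let $f_{s,h}(w)$ be the best $h$-step score from $s$ under weights $w\in\Delta$. We claim that the menu at $(s,h)$ always has a promise of score at least $f_{s,h}(w)-e(s,h)$. This holds initially. When a new menu is installed, the Bellman equation and the claim for layer $h-1$ give

$$f_{s,h}(w)\le\max_aw\cdot G_a(w)+\hat e+\eta .$$

Lemma 6 then gives the claim for the new menu.

Suppose that $e(s,T)\le\varepsilon/4$, and let $V$ be the value of any policy from $s$. Truncating at $T$ steps loses at most $\gamma^T\le\varepsilon/4$. So for every $w\in\Delta$, some promise has $w\cdot v\ge w\cdot V-\varepsilon/2$. By the minimax theorem, some lottery has mean promise at least $V-\frac\varepsilon2\mathbf 1$. The returned policy therefore has welfare at least $\mathcal W(V)-\varepsilon/2-2\eta T\ge\mathcal W(V)-\varepsilon$.

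**Exploration.** At a node settled by an accurate builder, the escape action satisfies

$$\mathbb E\,e(s',h-1)\ \ge\ (1-\tfrac1{2T})\,e(s,h)-15\eta .$$

Suppose that this holds at all settled nodes. By induction on $h$, an attempt at $(s,h)$ ends in a hit with probability at least $(1-\frac1{2T})^he(s,h)-15\eta h$. Attempts begin only when $e(s,T)>\varepsilon/4$. So, whatever the adversary has done, each attempt is a hit with conditional probability at least $\varepsilon/8-15\eta T=\varepsilon/16$.

A builder requests $O(A\ell\eta^{-d-2})$ samples. Over all nodes and epochs there are thus at most $N_{\rm hit}=O(S^2AT^3\ell^2\eta^{-d-2})$ hits. By a Chernoff bound, except with further probability $\delta/2$, there are $O((N_{\rm hit}+\ell)/\varepsilon)$ attempts. Each lasts at most $T$ steps. ∎

## 5 Discussion

The lower bound applies to every policy class, so it constrains any variant of fair E³ that returns stationary policies. Our learner's policies must remember their current menu item. We do not know whether requiring stationary outputs raises the memory cost.

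The two bounds match in $S$, $A$ and $\varepsilon$, but we have not determined the dependence on $H$. The lower bound needs a logarithmic horizon so that its trees are not discounted away, and shorter horizons may give smaller exponents. We treat $g$ as fixed throughout. In particular, the builder draws fresh samples for every weight, which puts $g$ in the exponent of our exploration bound. Whether optimal memory and optimal exploration can be had together is open.

**In Conclusion** For fixed $g$, polylogarithmic horizons of at least $C\ln(1/\varepsilon)$, and $S\ge\varepsilon^{-C}$, adversarial fair learning with unrestricted output policies costs $\tilde\Theta(B(A,\varepsilon))$ bits per state. With up to four beneficiaries, storing an approximate Pareto front is optimal. With five or more, there is a range of $A$ in which anchors combined with a small successor sample are optimal, and polynomially smaller than either a front or a sampled model.
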